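\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,natbib,times}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{rem}{Remark}

\def\cX{\mathcal{X}}
\def\cP{\mathcal{P}}
\def\cQ{\mathcal{Q}}
\def\cR{\mathcal{R}}
\def\cM{\mathcal{M}}
\def\bbR{\mathbb{R}}
\def\bbE{\mathbb{E}}
\def\dist{\mathrm{dist}}
\def\Br{\mathsf{Br}}
\def\CCV{\mathrm{CCV}_{[1:T]}}
\def\Reg{\mathrm{Regret}_{[1:T]}}

\title{Optimal Cumulative Constraint Violation with $O(\sqrt T)$ Static Regret in Constrained Online Optimization without Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online optimization under adversarial constraints is studied without any convexity assumption. In each of $T$ rounds a learner draws an action from a compact metric space $\cX$, and then sees a Lipschitz loss $f_t$ and a Lipschitz constraint $g_t(x)\le0$. It seeks small static regret against the actions that satisfy every constraint, and small cumulative constraint violation (CCV). At $O(\sqrt T)$ regret, published algorithms guarantee a CCV of $O(T^{1/3})$ in the plane and $O(\sqrt T)$ in higher dimensions, even for convex inputs. We determine the optimal CCV, up to absolute constants, on every space whose metric entropy is $O(\epsilon^{-\theta})$ for some $\theta<1$. It is an explicit quantity built from Talagrand's functional $\gamma_1$, and it is attained together with regret $O(\gamma_2(\cX)\sqrt T)$. The optimal CCV is $\Theta(d(\log T)^{1-1/d})$ on a ball in $\bbR^d$ with $d\ge2$, $\Theta(\log\log T)$ on an interval, and $\Theta(\log T\cdot\log(1+N/\log T))$ for $N$ experts. Allowing regret $T^\beta$ with a fixed $\beta<1$ improves these rates by at most a constant factor.
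\end{abstract}

\section{Introduction}

In constrained online optimization, a learner selects an action $x_t\in\cX$ in round $t$, and only afterwards learns the loss $f_t:\cX\to\bbR$ and the constraint $g_t(x)\le0$ of that round. The actions that have met all constraints so far form the nested sets
\[
S_0=\cX,\qquad S_t=\{x\in S_{t-1}:g_t(x)\le0\},
\]
and the benchmark set $\cX^\star=S_T$ is assumed to be non-empty. The learner may randomize. It is judged by its static regret and its cumulative constraint violation (CCV),
\begin{equation}
\Reg=\sum_{t=1}^T\bbE f_t(x_t)-\min_{x^\star\in\cX^\star}\sum_{t=1}^Tf_t(x^\star),
\qquad
\CCV=\sum_{t=1}^T\bbE\,(g_t(x_t))^+ .
\end{equation}
When $\cX\subset\bbR^d$, the $f_t$ and the $g_t$ are all convex, this is constrained online convex optimization (COCO). Here we ask only that the functions be Lipschitz on a compact metric space. This covers COCO, non-convex problems in $\bbR^d$, finite sets of experts, and infinite-dimensional classes of policies.

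\subsection{Prior Work}

\textbf{(A) Convex losses and constraints:} Fixed constraints were treated by \citet{mahdavi}, and time-varying ones by \citet{neely} and \citet{guo}, among others. \citet{sv24} obtained regret $O(\sqrt T)$ with CCV $O(\sqrt T\log T)$ by gradient descent on a penalized loss. \citet{vs25} instead projected gradient steps onto $S_t$, and asked whether a CCV of $o(\sqrt T)$, or even $O(1)$, is compatible with $O(\sqrt T)$ regret.

Our starting point is the work of \citet{bmv}. By tracking both the area and the perimeter of $S_t$, they showed that the projection algorithm has CCV $O(T^{1/3})$ when $d=2$. In each fixed dimension, its CCV is now known to be $O(\sqrt T)$ \citep{ss26} and $\Omega(T^{(d-1)/(2d)})$ \citep{bmv2}. Algorithms based on nested convex body chasing appear in \citet{sc26}.

\textbf{(B) Experts and non-convex losses:} \citet{sv25} studied the constrained experts problem. Applying it to a cover of $\cX$, they obtained regret $\tilde O(\sqrt{dT}+T^\beta)$ with CCV $\tilde O(dT^{1-\beta})$, so that a polylogarithmic CCV comes with nearly linear regret. Regret alone has been studied for experts that are removed over time \citep{dying}, for Lipschitz losses on metric spaces \citep{ksu}, for non-convex losses in $\bbR^d$ \citep{sn}, and through majorizing measures \citep{bdr}. Table~\ref{tab} compares the simultaneous guarantees.

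\begin{table}[t]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Setting & Regret & CCV\\
\midrule
\citet{sv24} & convex & $O(\sqrt T)$ & $O(\sqrt T\log T)$\\
\citet{sv25} & convex, or experts & $\tilde O(T^{\max(\beta,1/2)})$ & $\tilde O(T^{1-\beta})$\\
\citet{bmv} & convex, $d=2$ & $O(\sqrt T)$ & $O(T^{1/3})$\\
\citet{ss26} & convex, fixed $d$ & $O(\sqrt T)$ & $O(\sqrt T)$\\
\textbf{This paper} & no convexity, $d\ge2$ & $O(\sqrt{dT})$ & $\Theta(dK^{1-1/d})$\\
\textbf{This paper} & $N$ experts & $O(\sqrt{T\log N})$ & $\Theta(K\log(1+N/K))$\\
\textbf{This paper} & metric space & $O(\gamma_2(\cX)\sqrt T)$ & $\Theta(\Gamma_K)$\\
\textbf{This paper} & convex $g_t$, any $f_t$ & $O(\sqrt{dT})$ & $O((d+\log K)K^{\frac{d-1}{d+1}})$\\
\bottomrule
\end{tabular}
\caption{Guarantees for Lipschitz inputs, with $K=\lceil\log T\rceil$. A $\Theta$ indicates a matching lower bound for all algorithms (Corollary~\ref{cor}). The quantities $\gamma_2$ and $\Gamma_K$ are given in Definition~\ref{def}.}
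\label{tab}
\end{table}

\subsection{Main Open Question and Our Contribution}

The proof of the CCV bound in \citet{bmv} never looks at the losses. It uses only that $x_t\in S_{t-1}$, and it bounds the total length of $T$ projections onto nested sets. This suggests that violation is governed by the geometry of the action space. We therefore ask: \emph{which property of $\cX$ determines the CCV of a no-regret learner, and is convexity needed to make it small?}

We show that the optimal CCV is of order
\[
\Gamma_K=\sum_{i=1}^Ke_i+K\lambda_K,\qquad K=\lceil\log T\rceil .
\]
Here $e_i$ is the largest possible separation of $i+1$ points of $\cX$. The first term is, up to a factor of two, the largest total length of $K$ projections onto nested closed sets. Thus the kind of quantity bounded by \citet{bmv} is part of the answer, with $T$ replaced by $\log T$. In the second term, $\lambda_K$ measures how small $\gamma_1$ can be made by splitting $\cX$ into $K$ pieces.

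Theorem~\ref{thm:upper} gives an algorithm with $O(\sqrt T)$ regret and CCV $O(\Gamma_K)$. Theorem~\ref{thm:lower} gives the matching lower bound, separately for each space $\cX$, even for algorithms with regret $T^{0.99}$. In particular, the polynomial trade-off of \citet{sv25} can be avoided entirely. Section~\ref{sec:convex} extends the area--perimeter inequality of \citet{bmv} to every dimension, and uses it to measure the gain from convex constraints when the losses remain arbitrary.

Two of our tools are borrowed. Shifted entropies summed over several scales were used as regularizers by \citet{bcllm}. The functionals $\gamma_\alpha$, separated trees and greedy partitions come from the theory of majorizing measures \citep{talagrand}.

\section{The Problem without Convexity}

\begin{assumption}[Compactness]
$(\cX,\rho)$ is a compact metric space of diameter $D>0$.
\end{assumption}
\begin{assumption}[Lipschitzness]
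Each $f_t$ and each $g_t$ is $G$-Lipschitz with respect to $\rho$.
\end{assumption}
\begin{assumption}[Feasibility]
$\cX^\star\ne\varnothing$.
\end{assumption}

The learner knows $\cX$, $G$ and $T\ge2$, and observes $f_t$ and $g_t$ in full. The input is fixed in advance. For our algorithm, the law of $x_t$ is a deterministic function of the past input. Its bounds therefore also hold against an adaptive adversary, with each expectation conditioned on the past.

We take $G=1$ in all proofs. Logarithms are natural, and $a\lesssim b$ means $a\le Cb$ for an absolute constant $C$. Let $B(x,\epsilon)$ be the closed ball, let $\mathcal N(\epsilon)$ be the least number of balls of radius $\epsilon$ that cover $\cX$, and put
\[
h(\delta)=\int_0^\delta\log(2\mathcal N(\epsilon))\,d\epsilon .
\]
Note that $\delta\lesssim h(\delta)$, and that $h(C\delta)\le Ch(\delta)$ for $C\ge1$.

\begin{definition}\label{def}
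For $A\subseteq\cX$ and $\alpha\in\{1,2\}$, let
\[
\gamma_\alpha(A)=\inf_m\ \sup_{x\in A}\int_0^\infty\Big(\log\frac1{m(B(x,\epsilon))}\Big)^{1/\alpha}d\epsilon ,
\]
where $m$ ranges over the probability measures on $\cX$. For integers $i,K\ge1$, let
\[
e_i=\max_{z_0,\dots,z_i\in\cX}\ \min_{a\ne b}\rho(z_a,z_b),\qquad
\lambda_K=\inf_{\cX=X_1\cup\dots\cup X_K}\ \max_j\gamma_1(X_j),\qquad
\Gamma_K=\sum_{i=1}^Ke_i+K\lambda_K .
\]
\end{definition}

We assume $\gamma_1(\cX)<\infty$ throughout. Then $\gamma_2(\cX)\le\sqrt{D\gamma_1(\cX)}$ is finite too. Since $e_1=D$ and both $e_i$ and $\lambda_K$ are non-increasing,
\begin{equation}\label{eq:mono}
\Gamma_K\ge D,\qquad \Gamma_{K'}\ge\tfrac{K'}{K}\,\Gamma_K\quad\text{for }K'\le K .
\end{equation}
The next lemma collects standard facts, whose proofs are in Appendix~\ref{app}.

\begin{lemma}\label{lem:basic}
Let $A\subseteq\cX$ be non-empty with diameter $D_A$, let $\alpha\in\{1,2\}$, and let $r>0$.
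\begin{enumerate}
\item[(a)] $D_A\le3\gamma_\alpha(A)$.
\item[(b)] For every probability measure $m$, the set $A$ has a finite partition into cells $Q$ of diameter at most $4r$, with numbers $u_Q$ such that $\sum_Qu_Q\le1$ and $u_Q\ge\frac12m(B(x,r))$ for all $x\in Q$.
\item[(c)] If $D_A>0$, there are nested finite partitions $\cP_0=\{A\},\cP_1,\cP_2,\dots$ of $A$ with weights $w_Q>0$, such that the cells of $\cP_k$ have diameter at most $2^{-k}D_A$ and total weight at most $2^{-k}$, and
\[
\sup_{x\in A}\sum_{k\ge1}2^{-k}D_A\Big(\log\frac1{w_{\cP_k(x)}}\Big)^{1/\alpha}\lesssim\gamma_\alpha(A).
\]
Here $\cP_k(x)$ is the cell of $\cP_k$ containing $x$.
\item[(d)] Some probability measure $m$ on $A$ satisfies $\int_0^r\log\frac1{m(B(x,\epsilon))}\,d\epsilon\lesssim h(r)$ for all $x\in A$.
\item[(e)] If $\cX$ lies in a $d$-dimensional normed space, then $\gamma_\alpha(A)\lesssim d^{1/\alpha}D_A$.
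\end{enumerate}
\end{lemma}

By Lipschitzness, $(g_t(x))^+\le\dist(x,S_t)$. An action in $S_{t-1}$ therefore has violation at most
\[
p_t=\max_{x\in S_{t-1}}\dist(x,S_t).
\]

\begin{lemma}[Projection lengths]\label{lem:proj}
The sum of $p_t$ over any $n$ rounds is at most $e_1+\dots+e_n$.
\end{lemma}
\begin{proof}
Among these rounds take the $i$ with the largest $p_t$, and let $y_t\in S_{t-1}$ attain $p_t$. Fix $x^\star\in\cX^\star$. The set $S_t$ contains $x^\star$ and every $y_{t'}$ with $t'>t$, so these points are at distance at least $p_t$ from $y_t$. We have found $i+1$ points separated by the $i$-th largest $p_t$, which is therefore at most $e_i$.
\end{proof}

\section{Algorithm}

The algorithm follows a regularized leader over distributions on $S_{t-1}$. Whenever its regret becomes sufficiently negative, it restarts with twice as much regularization.

For $w\in(0,\frac12]$ and $u\in[0,1]$, let $\phi_w(u)=(u+w)\log(1+u/w)-u$. Then $\phi_w'(u)=\log(1+u/w)$ and $\phi_w''(u)=1/(u+w)$. Write $\Br_\phi(v,u)=\phi(v)-\phi(u)-\langle\nabla\phi(u),v-u\rangle$ for the Bregman divergence. For $u,v\in[0,1]$,
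\begin{equation}\label{eq:phi}
0\le\phi_w(u)\le2u\log\tfrac1w,\qquad
\Br_{\phi_w}(v,u)\ge\frac{(v-u)^2}{2(u+v+w)},\qquad
\Br_{\phi_w}(0,u)\ge\frac u2-w .
\end{equation}
The last inequality holds because $\Br_{\phi_w}(0,u)=u-w\log(1+u/w)$ and $\log(1+s)\le1+s/2$.

A \emph{priced family} $\cQ$ is a finite indexed family of non-empty sets $Q\subseteq\cX$, each with a price $a_Q>0$ and a weight $w_Q\in(0,\frac12]$. Its height and its regularizer are
\[
H(\cQ)=\max_{x\in\cX}\sum_{Q\ni x}a_Q\log\frac1{w_Q},\qquad
\psi_\cQ(\mu)=\sum_{Q\in\cQ}a_Q\,\phi_{w_Q}(\mu(Q)).
\]
The function $\psi_\cQ$ is convex, and $0\le\psi_\cQ(\mu)\le2H(\cQ)$ for every distribution $\mu$ by \eqref{eq:phi}. The algorithm uses the following objects, with $L=\lceil\log_2T\rceil$.

\begin{enumerate}
\item A priced family $\cR$ controls the regret. Apply Lemma~\ref{lem:basic}(c) to $\cX$ with $\alpha=2$, take the cells of $\cP_1,\dots,\cP_L$ with their weights, and give $Q\in\cP_k$ the price $2^{-k}D(\log\frac1{w_Q})^{-1/2}$. Then $\sigma=H(\cR)$ satisfies $D/3\le\sigma\lesssim\gamma_2(\cX)$.
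\item A priced family $\cQ$, chosen later, controls the violation. Let $\Lambda>0$ be an upper bound on $H(\cQ)$, and set
\[
\psi=\frac{\psi_\cR}{4\sigma}+\frac{\psi_\cQ}{4\Lambda},\qquad\text{so that }0\le\psi\le1 .
\]
\item The sets of $\cR$ and $\cQ$ generate a finite partition of $\cX$, whose cells we call \emph{atoms}. Let $\cM_t$ be the set of distributions on the atoms that meet $S_t$. Thus $\cM_t\subseteq\cM_{t-1}$.
\item Fix a point $z_Q$ in each cell $Q$ of $\cP_0,\dots,\cP_L$, and let $\bar f_t(x)=f_t(z_{\cP_L(x)})$. This function is constant on atoms, and $|\bar f_t-f_t|\le D/T$. Its mean under $\mu$ is written $\langle\bar f_t,\mu\rangle$.
\end{enumerate}

\begin{algorithm}[H]
\caption{Regularized leader with restarts on negative regret}
\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input:} horizon $T$, priced family $\cQ$, bound $\Lambda\ge H(\cQ)$
\State \textbf{Initialization:} $b\gets5\sigma\sqrt T$, \ $s\gets1$
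\For{$t=1:T$}
\State $\mu_t\in\arg\min_{\mu\in\cM_{t-1}}\big\{b\,\psi(\mu)+\sum_{\tau=s}^{t-1}\langle\bar f_\tau,\mu\rangle\big\}$
\State Select a point of $S_{t-1}$ in each atom that meets $S_{t-1}$
\State Draw an atom from $\mu_t$, play its selected point $x_t$, and observe $f_t,g_t$
\State $Z_t\gets\sum_{\tau=s}^t\langle\bar f_\tau,\mu_\tau\rangle-\min_{\mu\in\cM_t}\sum_{\tau=s}^t\langle\bar f_\tau,\mu\rangle$
\State \textbf{if} $Z_t\le-4b$ \textbf{then} $b\gets2b$, \ $s\gets t+1$ \Comment{a new phase begins}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Bounding the Regret and the CCV}

\begin{theorem}\label{thm:upper}
Let $K=\lceil\log T\rceil$. There is a priced family $\cQ$, depending only on $\cX$ and $T$, with which Algorithm~\ref{alg} satisfies
\[
\Reg\lesssim G\,\gamma_2(\cX)\sqrt T\qquad\text{and}\qquad\CCV\lesssim G\,\Gamma_K
\]
on every input.
\end{theorem}

Say that a set \emph{dies} in round $t$ if it meets $S_{t-1}$ but not $S_t$. Each set dies at most once. Define
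\[
c_t=\sum_{Q\in\cQ\text{ dies in round }t}a_Q\,\mu_t(Q),\qquad
\omega_t=\sum_{Q\in\cQ\text{ dies in round }t}a_Q\,w_Q .
\]

\begin{rem}
The idea is that violations pay for stronger regularization. When a constraint removes sets that carry much of $\mu_t$, the regularized optimum rises by an amount proportional to $b$. After enough such removals the learner is ahead of every surviving action by $4b$, and can afford to double $b$. Its lead never exceeds $DT$, so this happens only $O(\log T)$ times.
\end{rem}

\begin{lemma}[Stability]\label{lem:stab}
For all distributions $\mu,\nu$ on the atoms, $\langle\bar f_t,\nu-\mu\rangle^2\le24\sigma\,\Br_{\psi_\cR}(\nu,\mu)$.
\end{lemma}
\begin{proof}
For $Q\in\cP_k$ with parent $Q'\in\cP_{k-1}$, put $\xi_Q=f_t(z_Q)-f_t(z_{Q'})$. Then $|\xi_Q|\le2^{1-k}D$, so $\xi_Q^2/a_Q\le4a_Q\log\frac1{w_Q}$. Telescoping gives $\bar f_t=f_t(z_\cX)+\sum_{Q\in\cR}\xi_Q\mathbf 1_Q$. By Cauchy--Schwarz and the second inequality in \eqref{eq:phi},
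\[
\langle\bar f_t,\nu-\mu\rangle^2\le\Br_{\psi_\cR}(\nu,\mu)\cdot8\sum_{Q\in\cR}\big(\mu(Q)+\nu(Q)+w_Q\big)\,a_Q\log\frac1{w_Q}.
\]
In the last sum, the terms with $\mu$ add up to at most $\sigma$, and so do those with $\nu$. The same holds for the terms with $w_Q$, because $a_Q\log\frac1{w_Q}\le\sigma$ and $\sum_Qw_Q\le1$.
\end{proof}

\begin{lemma}[One phase]\label{lem:phase}
For every round $t$ of a phase with first round $s$ and parameter $b$,
\[
Z_t+\frac b{4\Lambda}\sum_{\tau=s}^t\Big(\frac{c_\tau}2-\omega_\tau\Big)^+\le2b .
\]
\end{lemma}
\begin{proof}
Let $\Phi_\tau(\mu)=b\psi(\mu)+\sum_{i=s}^\tau\langle\bar f_i,\mu\rangle$ and $M_\tau=\min_{\cM_\tau}\Phi_\tau$. Fix $\tau\in[s,t]$, and let $\nu\in\cM_\tau$ attain $M_\tau$. Since $\nu\in\cM_{\tau-1}$, first-order optimality of $\mu_\tau$ gives $\Phi_{\tau-1}(\nu)\ge M_{\tau-1}+b\,\Br_\psi(\nu,\mu_\tau)$. With $v=\langle\bar f_\tau,\nu-\mu_\tau\rangle$, Lemma~\ref{lem:stab} yields
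\[
M_\tau-M_{\tau-1}\ge\langle\bar f_\tau,\mu_\tau\rangle+v+\frac{bv^2}{96\sigma^2}+\frac b{4\Lambda}\Br_{\psi_\cQ}(\nu,\mu_\tau).
\]
We have $v+bv^2/(96\sigma^2)\ge-24\sigma^2/b\ge-b/T$. Every $Q\in\cQ$ that dies in round $\tau$ has $\nu(Q)=0$, so the third inequality in \eqref{eq:phi} gives $\Br_{\psi_\cQ}(\nu,\mu_\tau)\ge(c_\tau/2-\omega_\tau)^+$. Now sum over $\tau$, and use $M_{s-1}\ge0$ and $M_t\le b+\min_{\mu\in\cM_t}\sum_{\tau=s}^t\langle\bar f_\tau,\mu\rangle$.
\end{proof}

\begin{lemma}[All phases]\label{lem:all}
Let $K=\lceil\log T\rceil$. For every priced family $\cQ$, Algorithm~\ref{alg} satisfies
\[
\Reg\le10\sigma\sqrt T+2D,\qquad\sum_{t=1}^Tc_t\le50K\Lambda+2\sum_{Q\in\cQ}a_Qw_Q .
\]
\end{lemma}
\begin{proof}
The atom of $x^\star\in\cX^\star$ meets every $S_t$. Hence the regret for the losses $\bar f_t$ is at most the sum of the final values of $Z_t$ in the phases. If there is one phase, this is at most $10\sigma\sqrt T$ by Lemma~\ref{lem:phase}. Otherwise let $b$ be the parameter of the last phase. That phase contributes at most $2b$, the previous one at most $-4(b/2)$, and all earlier ones contribute negatively. Passing from $\bar f_t$ to $f_t$ costs at most $2D$.

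The $j$-th phase has $b\ge2^{j-1}D\sqrt T$, and $Z_t\ge-DT$ always. It can therefore trigger a restart only if $2^{j+1}\le\sqrt T$, so there are at most $K$ phases.

Before the last round of a phase we have $Z_t>-4b$. By Lemma~\ref{lem:phase}, the sum of $c_\tau-2\omega_\tau$ over those rounds is at most $48\Lambda$. In the last round, $c_t\le\max_x\sum_{Q\ni x}a_Q\le\Lambda/\log2\le2\Lambda$. Finally, $\sum_t\omega_t\le\sum_Qa_Qw_Q$.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:upper}}

\begin{proof}
The regret bound is in Lemma~\ref{lem:all}. Put $\lambda=\lambda_K+D/K$, and partition $\cX$ into at most $K$ pieces $X_i$ with $\gamma_1(X_i)\le\lambda$. Their diameters satisfy $D_i\le3\lambda$. Apply Lemma~\ref{lem:basic}(c) with $\alpha=1$ to each piece with $D_i>0$. Let $\cQ$ consist of the resulting cells of levels $1,\dots,L$ with their weights, where a level-$k$ cell of $X_i$ has price $2^{-k}D_i$. The pieces are disjoint, so we may take $\Lambda\lesssim\lambda$. Also $\sum_Qa_Qw_Q\le\sum_iD_i\le3K\lambda$. Lemma~\ref{lem:all} gives $\sum_tc_t\lesssim K\lambda$.

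There are at most $K$ rounds in which an entire piece dies. By Lemma~\ref{lem:proj}, they contribute at most $e_1+\dots+e_K$ to the CCV.

In any other round, the piece $X_i$ that contains $x_t\in S_{t-1}$ meets $S_t$. If $D_i=0$, or if the level-$L$ cell of $x_t$ meets $S_t$, then $\dist(x_t,S_t)\le D/T$. Otherwise let $Q$ be the coarsest cell containing $x_t$ that misses $S_t$. This cell dies in round $t$, and its parent meets $S_t$, so $\dist(x_t,S_t)\le2a_Q$. Taking expectations gives $\bbE\,\dist(x_t,S_t)\le2c_t+D/T$. Altogether,
\[
\CCV\le\sum_{i=1}^Ke_i+2\sum_{t=1}^Tc_t+D\lesssim\Gamma_K .\qedhere
\]
\end{proof}

\section{A Matching Lower Bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge1$ be an integer, $0<\delta\le D$, $R\ge\gamma_1(\cX)$ and $T\ge3^{K+1}R/\delta$. If a randomized algorithm has $\Reg\le GR$ on every input, then on some input
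\[
\CCV\ge G\big(c\,\Gamma_K-K\,h(\delta)\big).
\]
\end{theorem}

The adversary draws the learner to $K$ target sets in turn. In each one it forces violations while keeping the remaining targets feasible. The main task is to find such targets in an arbitrary space.

\subsection{Finding the Targets}

Fix $\lambda>0$, put $r_k=100^{-k}\lambda$, and let $n\ge0$ be the least integer with $r_{n+1}<4\delta$.

\begin{definition}
Let $U\subseteq\cX$ be finite and non-empty. A \emph{$U$-tree} is a finite rooted tree whose nodes are points of $\cX$, each assigned a level. The root has any level $k\ge0$, and only nodes of level $k<n$ may have children. The children of a level-$k$ node $x$ have level $k+2$, lie in $B(x,8r_k)$, and are at distance at least $r_{k+1}$ from each other and from $U$.

A level-$k$ node with $q\ge1$ children contributes $r_k\log q$ to the \emph{value} of each root-to-leaf path through it. The value of the tree is the least value of a path. A \emph{target over $U$} is either a single point at distance at least $\lambda$ from $U$, or the leaf set of a $U$-tree whose paths all have values in $[\lambda,2\lambda]$.
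\end{definition}

We record three properties.
\begin{enumerate}
\item[(P1)] The descendants of a level-$k$ node lie within $9r_k$ of it. So leaves below different children of that node are at distance at least $r_{k+1}-18r_{k+2}\ge r_{k+1}/2$ from each other, and also from $U$.

\item[(P2)] If some $U$-tree has value at least $\lambda$, then a target over $U$ exists. Indeed, on each path stop at the first node whose contribution brings the running sum to at least $\lambda$. Keep the fewest children for which this remains true, and make them leaves. Every path now has value between $\lambda$ and $\lambda+r_0\log2$.

\item[(P3)] If $A$ is a target or a single point, then $A$ has diameter at most $18\lambda$ and carries a probability measure $m_A$ with
\[
\int_0^\infty\log\frac1{m_A(B(x,\epsilon))}\,d\epsilon\le36\lambda\qquad\text{for all }x\in A .
\]
For a tree, let each node divide its mass equally among its children. The ball $B(x,\epsilon)$ contains all leaves below any ancestor of $x$ whose level $k$ satisfies $18r_k\le\epsilon$. So the integrand is at most the sum of $\log q$ over the ancestors with $18r_k>\epsilon$, and the integral is at most $18$ times the value of the path.
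\end{enumerate}

\begin{lemma}[A new target or a good cover]\label{lem:target}
Let $U=A_0\cup\dots\cup A_{j-1}$, where each $A_i$ is a single point or a target over some set. If there is no target over $U$, then $\lambda_j\le C_0(\lambda+h(\delta))$ for an absolute constant $C_0\ge1$.
\end{lemma}
\begin{proof}
By hypothesis, $\dist(x,U)<\lambda$ for all $x$. Let $F_k(x)\ge0$ be the largest value of a $U$-tree with root $x$ of level $k$. By (P2), $F_k(x)<\lambda$. Depths and degrees of $U$-trees are bounded, so each $F_k$ takes finitely many values.

Let $X_i$ be the set of points $x$ that have a nearest point $\pi(x)$ of $U$ in $A_i$. These $j$ sets cover $\cX$. Each $X_i$ contains $A_i$ and has diameter at most $20\lambda$. We fix $i$ and bound $\gamma_1(X_i)$. Split $X_i$ into
\[
W_k=\{x\in X_i:r_{k+1}\le\dist(x,U)<r_k\}\quad(0\le k<n),\qquad W_n=\{x\in X_i:\dist(x,U)<r_n\}.
\]
We use three probability measures on $X_i$. For $x\in W_k$, each handles one range of radii.

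\emph{Radii $\epsilon\ge8r_k$.} Here $B(x,\epsilon)\supseteq B(\pi(x),\epsilon/2)$. By (P3), the integral for $m_{A_i}$ over this range is at most $72\lambda$.

\emph{Radii $\epsilon\le8r_n$.} Since $8r_n<3200\delta$, Lemma~\ref{lem:basic}(d) gives a measure $m'$ on $X_i$ whose integral over this range is $\lesssim h(\delta)$.

\emph{Radii $8r_n\le\epsilon\le8r_k$, for $k<n$.} Apply Lemma~\ref{lem:basic}(b) to $W_k$ with $m_{A_i}$ and $r=2r_k$. Call the resulting sets cells of level $k$. They have diameter at most $8r_k$, and we give them weights $w_Q=2^{-k-2}u_Q$. For $x\in Q$ we have $u_Q\ge\frac12m_{A_i}(B(\pi(x),r_k))$, so (P3) implies
\begin{equation}\label{eq:top}
r_k\log(1/u_Q)\le37\lambda .
\end{equation}
For $l=k,\dots,n-1$, subdivide each level-$l$ cell $Q$ as follows. For $a=1,2,\dots$, let $y_a$ maximize $F_{l+2}$ among the points of $Q$ that are still unassigned. The unassigned points of $Q\cap B(y_a,r_{l+1})$ form the $a$-th subcell, of level $l+1$ and weight $w_Q/(4a^2)$. This process stops by compactness, and every level-$l$ cell has diameter at most $8r_l$.

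Suppose $x$ falls in subcell number $a_l$ of its level-$l$ cell. Then $y_1,\dots,y_{a_l}$ are valid children for a level-$l$ root $x$. Moreover, $F_{l+2}(y_a)\ge F_{l+2}(x)$ for $a\le a_l$, because $x$ was unassigned when $y_a$ was chosen. Hence $F_l(x)\ge r_l\log a_l+F_{l+2}(x)$, and telescoping gives
\begin{equation}\label{eq:tele}
\sum_{l=k}^{n-1}r_l\log a_l\le F_k(x)+F_{k+1}(x)\le2\lambda .
\end{equation}
The subcells of a cell together have at most half its weight. So all the cells, over all $k$ and all levels, have total weight at most $1$. Thus some probability measure $m''$ on $X_i$ puts mass at least $w_Q$ in every cell $Q$. Let $Q_l$ be the level-$l$ cell of $x\in W_k$. Then
\[
\log\frac1{w_{Q_l}}\le\log\frac1{u_{Q_k}}+2(l+1)+2\sum_{l'=k}^{l-1}\log a_{l'},
\]
and $Q_l\subseteq B(x,\epsilon)$ for $\epsilon\ge8r_l$. Summing geometric series and using \eqref{eq:top} and \eqref{eq:tele},
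\[
\int_{8r_n}^{8r_k}\log\frac1{m''(B(x,\epsilon))}\,d\epsilon\le\sum_{l=k+1}^n8r_{l-1}\log\frac1{w_{Q_l}}\lesssim\lambda .
\]

Finally, take $m=(m_{A_i}+m'+m'')/3$. The integrand for $m$ vanishes when $\epsilon\ge20\lambda$, so the averaging costs at most $20\lambda\log3$. Hence $\gamma_1(X_i)\lesssim\lambda+h(\delta)$.
\end{proof}

\begin{lemma}[Forcing violations]\label{lem:adv}
Assume the hypotheses of Theorem~\ref{thm:lower}, and let $\lambda\le R$. Let $A_0$ be a point, and write $U_j=A_0\cup\dots\cup A_j$. Suppose that each of $A_1,\dots,A_K$ is a single point or a target over the preceding union. Then on some input $\CCV\ge\sum_{j=1}^Kv_j$, where $v_j=\frac12(\dist(A_j,U_{j-1})-\delta)$ if $A_j$ is a point, and $v_j=\lambda/3200$ otherwise.
\end{lemma}
\begin{proof}
The law of $x_t$ is determined by the input of the earlier rounds. We use only this law, so we construct a fixed input.

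The input has stages $j=K,K-1,\dots,1$. Stage $j$ maintains a set $A$, initially $A_j$. In each round the loss is
\[
f_t(x)=\min\{\delta,\dist(x,A)\}.
\]
If $\bbE f_t(x_t)>\delta/2$, the round is \emph{idle} and $g_t=0$. Otherwise $\dist(x_t,A)<\delta$ with probability at least $\frac12$, and the round is a \emph{cut}.

If $A_j$ is a point, the cut is $g_t=\dist(\cdot,U_{j-1})$. Its expected violation is at least $v_j$, and it ends the stage.

If $A_j$ comes from a tree, $A$ is the set of leaves below a set $Y$ of children of a current node. We start with all children of the root. Whenever $|Y|=1$, we move to that child and let $Y$ be its set of children. The stage ends on reaching a leaf. Consider a cut at a node of level $k$, and recall that $r_{k+1}\ge4\delta$. By (P1), the open $\delta$-neighbourhoods of the leaf sets below the members of $Y$ are disjoint. Delete the $\lceil|Y|/2\rceil$ members whose neighbourhoods are most likely to contain $x_t$, update $A$, and set $g_t=\dist(\cdot,A\cup U_{j-1})$. With probability at least $\frac14$, we have $g_t(x_t)\ge r_{k+1}/2-\delta\ge r_k/400$. A node with $q$ children yields $\lfloor\log_2q\rfloor\ge\frac12\log q$ cuts, so the stage has expected violation at least $\lambda/3200$.

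The point $A_0$ satisfies all these constraints. It remains to show that the stages fit into $T$ rounds, after which we set $f_t=g_t=0$. A stage has at most $\max\{1,\lambda/\delta\}\le3R/\delta$ cuts, since path values are at most $2\lambda$, $r_k\ge400\delta$ for $k<n$, and $\delta\le D\le3R$.

Suppose a stage begins after $t_0$ rounds and has just completed its $I$-th idle round. Each point of the current set $A$ satisfies all constraints so far. Its loss is zero in this stage and at most $\delta t_0$ before it. If we completed the input with zero functions, the regret would be at least $I\delta/2-\delta t_0$. Hence $I\le2t_0+2R/\delta$, and the stage cannot extend past round $3t_0+5R/\delta$. By induction, the $K$ stages take fewer than $\frac52\,3^KR/\delta<T$ rounds.
\end{proof}

\subsection{Completing the Proof of Theorem \ref{thm:lower}}

\begin{proof}
First let $A_0$ be any point, and let each $A_j$ be a point farthest from $U_{j-1}$. The $j$ balls of radius $\dist(A_j,U_{j-1})$ around the earlier points cover $\cX$, so this radius is at least $e_j/2$. Lemma~\ref{lem:adv} gives an input with
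\begin{equation}\label{eq:first}
\CCV\ge\frac14\sum_{j=1}^Ke_j-\frac{K\delta}2 .
\end{equation}

Next put $\lambda=\lambda_K/(3C_0)\le R$. If $\lambda<h(\delta)$, then $K\lambda_K\lesssim Kh(\delta)$. Otherwise $C_0(\lambda+h(\delta))<\lambda_K\le\lambda_j$ for all $j\le K$. Lemma~\ref{lem:target} then supplies, successively for $j=1,\dots,K$, a target $A_j$ over $U_{j-1}$. Lemma~\ref{lem:adv} gives an input with $\CCV\ge K(\lambda/3200-\delta)$.

Since $\delta\lesssim h(\delta)$, in both cases some input has $\Gamma_K\lesssim\CCV+Kh(\delta)$.
\end{proof}

\subsection{The Optimal CCV}

Let $V_T(R)$ be the infimum of the worst-case CCV over all algorithms whose worst-case regret is at most $GR$. Let $C_1$ be the constant in the regret bound of Theorem~\ref{thm:upper}.

\begin{corollary}\label{cor}
Suppose $\log\mathcal N(\epsilon)=O(\epsilon^{-\theta})$ for some $\theta\in(0,1)$, and let $\frac12<\beta<1$. For all large $T$, and all $R$ with $C_1\gamma_2(\cX)\sqrt T\le R\le DT^\beta$,
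\[
(1-\beta)\,G\,\Gamma_{\lceil\log T\rceil}\ \lesssim\ V_T(R)\ \lesssim\ G\,\Gamma_{\lceil\log T\rceil}.
\]
In particular, $V_T(R)/(GD)$ has the following orders.
\begin{enumerate}
\item[(i)] For the ball of any norm on $\bbR^d$: $d(\log T)^{1-1/d}$ if $d\ge2$, and $\log\log T$ if $d=1$. The upper bounds hold for every compact subset of $\bbR^d$, with regret $O(GD\sqrt{dT})$.
\item[(ii)] For $N\ge2$ experts, that is, $N$ points at mutual distance $1$: $\log T\cdot\log(1+N/\log T)$. This is attained with regret $O(G\sqrt{T\log N})$.
\item[(iii)] For a space with $\log\mathcal N(\epsilon)=\Theta(\epsilon^{-\theta})$: $\log T\cdot(\log\log T)^{1-1/\theta}$.
\end{enumerate}
In (i) and (ii) the constants depend only on $\beta$, and ``large'' means $T\ge T_0(\beta)$ and $DT^\beta\ge\gamma_1(\cX)$.
\end{corollary}
\begin{proof}
Lemma~\ref{lem:basic}(d) gives $\gamma_1(\cX)<\infty$, so the upper bound is Theorem~\ref{thm:upper}. For the lower bound, apply Theorem~\ref{thm:lower} with $DT^\beta$ in place of $R$, with $\delta=DT^{-(1-\beta)/2}$, and with $K'=\lfloor\frac{1-\beta}3\log T\rfloor$ in place of $K$. Its hypotheses hold for large $T$. Also $K'h(\delta)\to0$, because $h(\delta)=O(\delta^{1-\theta})$. Now use \eqref{eq:mono}.

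To evaluate $\Gamma_K$, we first note that for every integer $q\ge1$,
\begin{equation}\label{eq:sud}
\lambda_K\ge\tfrac12e_{Kq}\log q .
\end{equation}
Indeed, one of the $K$ pieces contains $q$ points that are $e_{Kq}$-separated. One of the disjoint open balls of radius $e_{Kq}/2$ around them has measure at most $1/q$.

(i) By volume comparison, a subset of $\bbR^d$ of diameter $D$ is a union of $i$ sets of diameter at most $6Di^{-1/d}$. Hence $e_i\le6Di^{-1/d}$. Lemma~\ref{lem:basic}(e) gives $\lambda_K\lesssim dDK^{-1/d}$ and $\gamma_2(\cX)\lesssim D\sqrt d$. For a ball, volume comparison also gives $e_i\ge\frac D2(i+1)^{-1/d}$, and \eqref{eq:sud} with $q=2^d$ gives $\lambda_K\gtrsim dDK^{-1/d}$. So $\Gamma_K$ has order $dDK^{1-1/d}$ for $d\ge2$, and $D(1+\log K)$ for $d=1$.

(ii) Here $\gamma_\alpha(A)=(\log|A|)^{1/\alpha}$. Thus $\Gamma_K=\min\{K,N-1\}+K\log\lceil N/K\rceil$, which has order $K\log(1+N/K)$.

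In both cases $h(\delta)\lesssim\frac\delta D\log\frac{3D}\delta\cdot\Gamma_{K'}$. The error term $K'h(\delta)$ is therefore negligible uniformly in $d$ and $N$.

(iii) Here $e_i=\Theta((\log(i+1))^{-1/\theta})$. Covering $\cX$ by $K$ balls of radius $O((\log K)^{-1/\theta})$ and using Lemma~\ref{lem:basic}(d) gives $\lambda_K=O((\log K)^{1-1/\theta})$. The reverse bound is \eqref{eq:sud} with $q=K$.
\end{proof}

\begin{rem}
A CCV bounded independently of $T$ is compatible with $O(\sqrt T)$ regret if and only if $\sum_ie_i<\infty$. Sufficiency follows from Lemmas~\ref{lem:proj} and~\ref{lem:all}, and necessity from \eqref{eq:first}. The condition fails already for an interval.
\end{rem}

\section{Convex Constraints with Non-Convex Losses}\label{sec:convex}

Now let $\cX\subset\bbR^d$ be convex, with the Euclidean metric and $d\ge2$. Let the $g_t$ be convex, while the $f_t$ remain arbitrary Lipschitz functions.

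\begin{theorem}\label{thm:convex}
Let $K=\lceil\log T\rceil$. With a suitable priced family, Algorithm~\ref{alg} satisfies
\[
\Reg\lesssim GD\sqrt{dT},\qquad\CCV\lesssim GD\,(d+\log K)\,K^{\frac{d-1}{d+1}} .
\]
If $\cX$ is a ball and $\frac12<\beta<1$, then for large $T$ every algorithm with regret at most $GDT^\beta$ has $\CCV\gtrsim(1-\beta)GDK^{\frac{d-1}{d+1}}$ on some such input.
\end{theorem}

In the plane, this is $(\log T)^{1/3}$ up to a factor $\log\log T$. The exponent comes from the following lemma, whose planar case is due to \citet{bmv}. The proof uses caps of an outer parallel body, in the spirit of \citet{dudley}.

\begin{lemma}[Volume decrease]\label{lem:vol}
For nested convex sets, $\sum_tp_t^{(d+1)/2}\le(8D)^{(d+1)/2}$.
\end{lemma}
\begin{proof}
Let $S_t^+=\{z\in\bbR^d:\dist(z,S_t)\le D\}$, and let $\kappa_d$ be the volume of the unit ball. Suppose $x\in S_{t-1}$ attains $p_t>0$, and let $u$ be the unit vector from its projection on $S_t$ towards $x$. Then $u\cdot(z-x)\le-p_t$ on $S_t$. So the cap
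\[
\{z:\|z-x\|\le D,\ u\cdot(z-x)>D-p_t\}
\]
lies in $S_{t-1}^+\setminus S_t^+$. As $p_t\le D$, it contains a cone of height $p_t$ and base radius $\sqrt{Dp_t}$, of volume $\kappa_{d-1}p_t(Dp_t)^{(d-1)/2}/d$. The caps are disjoint, and $S_0^+$ has volume at most $\kappa_d(2D)^d\le2\kappa_{d-1}(2D)^d$. Hence $\sum_tp_t^{(d+1)/2}\le d\,2^{d+1}D^{(d+1)/2}$. Finally, $d\le2^{(d+1)/2}$.
\end{proof}

\begin{rem}
For $d=2$, the area of $S_t^+$ is $\mathrm{Area}(S_t)+D\cdot\mathrm{Perimeter}(S_t)+\pi D^2$. The volume of $S_t^+$ thus supplies the higher-dimensional substitute for area and perimeter that \citet{bmv} asked for.
\end{rem}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Put $\lambda=8DK^{-2/(d+1)}$. By Lemma~\ref{lem:vol}, the rounds with $p_t>\lambda$ contribute at most $\lambda^{-(d-1)/2}(8D)^{(d+1)/2}=K\lambda$.

For $k=1,\dots,L$, partition $\cX$ into at most $(1+2^{k+2}D/\lambda)^d\le2^{kd}K^2$ cells of diameter at most $2^{-k}\lambda$. Give each the price $2^{-k}\lambda$ and the weight $2^{-k(d+1)}K^{-2}$. This family has $\Lambda\lesssim\lambda(d+\log K)$ and $\sum_Qa_Qw_Q\le\lambda$.

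Consider a round with $p_t\le\lambda$. If $k$ is the first level at which the cell of $x_t$ misses $S_t$, then $\dist(x_t,S_t)\le2^{1-k}\lambda$. If there is no such level, the distance is at most $\lambda/T$. Hence $\bbE\,\dist(x_t,S_t)\le2c_t+\lambda/T$. Lemmas~\ref{lem:all} and~\ref{lem:basic}(e) now give both upper bounds.

For the lower bound, we use concentric spheres as in \citet{bmv2}. Let $\cX$ be the unit ball, take $K'$ and $\delta$ as in the proof of Corollary~\ref{cor}, and put $M=\lceil K^{2/(d+1)}\rceil$. Choose a maximal $M^{-1/2}$-separated set of unit vectors. It has at least $M^{(d-1)/2}$ members, since its projection onto a hyperplane is an $M^{-1/2}$-net of the unit $(d-1)$-ball. Scale this set by $\frac12+\frac i{2M}$ for $i=1,\dots,M$, which gives at least $K$ points. List them by increasing norm as $A_1,A_2,\dots$, and let $A_0$ be the origin.

If $A_j=ru$ with $\|u\|=1$, every earlier point $z$ has $u\cdot z\le r-\frac1{4M}$. So $A_j$ is at distance at least $\frac1{4M}$ from the convex hull of $U_{j-1}$. Repeat the proof of Lemma~\ref{lem:adv} for $A_1,\dots,A_{K'}$, with the convex cuts $g_t=\dist(\cdot,\operatorname{conv}U_{j-1})$. It gives $\CCV\ge\frac{K'}2(\frac1{4M}-\delta)$, which implies the claim.
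\end{proof}

\begin{rem}
If the losses are convex as well, the learner can play $\bbE x_t$. By Jensen's inequality, the upper bounds of Theorem~\ref{thm:convex} then hold for a deterministic COCO algorithm. Our lower bounds use non-convex losses and make no claim about that special case.
\end{rem}

\section{Conclusions}

Under a mild entropy condition, we have characterized the least constraint violation compatible with $O(\sqrt T)$ regret by a single metric quantity, $\Gamma_{\lceil\log T\rceil}$. In $\bbR^d$ it grows more slowly than $\log T$, with no convexity of any kind. Accepting regret $T^\beta$ reduces it by at most a constant factor. Convexity of the constraints lowers the exponent of $\log T$ from $\frac{d-1}d$ to $\frac{d-1}{d+1}$.

Two limitations remain. Algorithm~\ref{alg} optimizes over a fine cover of $\cX$, so its running time is at least exponential in $d$. It would be useful to know whether the same rates can be reached with few calls to an offline optimization oracle. Also, in fixed dimension the two bounds of Theorem~\ref{thm:convex} differ by a factor $\log\log T$.

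\appendix
\section{Proof of Lemma~\ref{lem:basic}}\label{app}

\begin{proof}
(a) For $x,y\in A$, the open balls of radius $\rho(x,y)/2$ around $x$ and $y$ are disjoint, so one has measure at most $\frac12$. Hence $\gamma_\alpha(A)\ge\frac12\rho(x,y)(\log2)^{1/\alpha}\ge\rho(x,y)/3$.

(b) Among the unassigned points of $A$, choose $z$ for which $m(B(z,r))$ is at least half of its supremum over those points. Let $Q$ consist of the unassigned points within $2r$ of $z$, set $u_Q=m(B(z,r))$, and repeat. The chosen centres are more than $2r$ apart. So the process stops, and the balls $B(z,r)$ are disjoint.

(c) Take $m$ within a factor $2$ of the infimum defining $\gamma_\alpha(A)$. For each $i\ge1$, apply (b) with $r=2^{-i-2}D_A$. Let $\cP_k$ be the common refinement of the first $k$ of these partitions. Give a cell of $\cP_k$ the product of the $k$ corresponding numbers $u_Q/2$ as its weight. The bounds on diameters and total weights follow. Since $s\mapsto s^{1/\alpha}$ is subadditive,
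\[
\sum_{k\ge1}2^{-k}D_A\Big(\log\frac1{w_{\cP_k(x)}}\Big)^{1/\alpha}
\le2\sum_{i\ge1}2^{-i}D_A\Big(\log\frac4{m(B(x,2^{-i-2}D_A))}\Big)^{1/\alpha}
\lesssim D_A+\gamma_\alpha(A).
\]
Now use (a).

(d) For $a\ge1$, choose a $2^{-a}r$-net of $A$ that lies in $A$ and has $n_a\le\mathcal N(2^{-a-1}r)$ points. Spread mass $2^{-a}$ uniformly over it. For $x\in A$ and $\epsilon\ge2^{-a}r$, the resulting measure has $m(B(x,\epsilon))\ge2^{-a}/n_a$. The integral is therefore at most $\sum_a2^{-a}r\log(2^an_a)\lesssim h(r)$.

(e) The case $D_A=0$ is trivial. Otherwise use the construction in (d) with $r=D_A$. By volume comparison, we may take $n_a\le(3\cdot2^a)^d$. Thus $\gamma_\alpha(A)\le\sum_a2^{-a}D_A(\log(2^an_a))^{1/\alpha}\lesssim d^{1/\alpha}D_A$.
\end{proof}

\end{document}
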